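\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}

\title{Intermediate growth: the number of binary factors in reachable sets of linear systems under relay feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact reachability analysis with hybrid zonotopes adds binary factors at every time step, enough to encode exponentially many convex sets. This article asks how many are needed for thermostat-like systems: disturbance-free linear plants whose input is selected from a finite set by deterministic logic reading finitely many linear guards. If the state matrix is Schur stable with algebraic eigenvalues, all other data being arbitrary real numbers, then the closure of the $k$-step reachable set is a union of $k^{O(\log k)}$ polytopes and a hybrid zonotope with $O(\log^2k)$ binary factors. Both orders are attained by an explicit system with four continuous states, one binary state, and a rational diagonal state matrix. The worst-case growth in this class is therefore neither polynomial nor exponential. For every real $n\times n$ state matrix of spectral radius at most one, $O(k^{1-2^{-n}}\log k)$ binary factors suffice, and $O(\sqrt{k}\log k)$ suffice if the eigenvalues are also real. The last bound covers the heated-room benchmark when the outside temperature is an unknown constant.
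\end{abstract}

\section{Introduction}

The reachable set of a hybrid system splits whenever it straddles a guard, so that after $k$ steps it may consist of exponentially many convex pieces. The hybrid zonotope of Bird, Pangborn, Jain, and Koeln \cite{bird} stores these pieces implicitly. For a Mixed Logical Dynamical (MLD) system \cite{bemporad}, it appends a fixed number of binary factors per step, and the pieces are the nonempty leaves of a binary tree. Recent variants use less memory but retain the linear growth \cite{robbins}.

Much of this capacity goes unused. The largest thermostat-controlled building in \cite{bird} receives $1200$ binary factors and has fewer than $2^{19}$ nonempty leaves. That paper identifies the logarithm of the number of nonempty leaves as the ideal number of binary factors, but does not examine how this ideal grows with the horizon. For general MLD systems it can grow linearly, even when every mode is a contraction \cite{kr}. A thermostat, however, has additional structure, because switching changes the input and never the state matrix. Is the binary tree of such a system ever exponential, and if not, how large can it be?

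The closest earlier work counts the itineraries of piecewise affine maps. Buzzi \cite{buzzi97,buzzi01} bounds entropy by the expansion of the map and the multiplicity of its discontinuities at a point. He shows that the second term vanishes for affine maps modulo one and for piecewise isometries, and Kruglikov and Rypdal \cite{kr} extend this to conformal maps. In the absence of expansion these arguments give growth $e^{o(k)}$ with no rate. Polynomial bounds are known, under assumptions such as strong contraction, for regulatory networks in which the state matrix is a multiple of the identity and the guards are coordinate thresholds \cite{lima}. Itineraries of injective piecewise contractions of an interval have at most linear complexity \cite{cgm}, and typical members of certain higher-dimensional families are asymptotically periodic \cite{gp}. The question may also be read as asking how much a threshold sensor can reveal about the initial state, a problem studied by Delchamps \cite{delchamps}, here with only finitely many input values available.

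This paper determines the worst case for stable state matrices with algebraic eigenvalues, a class that includes every stable matrix stored in floating point. For disturbance-free systems with finitely many guards and input values, the number of nonempty leaves is $k^{O(\log k)}$ under any deterministic switching logic (Theorem~\ref{thm-upper}). A system with one bit of memory has reachable sets with $k^{\Omega(\log k)}$ connected components (Theorem~\ref{thm-lower}). The worst-case number of binary factors is thus $\Theta(\log^2k)$. For stable systems with rational data and finite-state logic, $O(\log^2k)$ binary factors are achieved by a representation of polynomial size (Proposition~\ref{prop-poly}). Without any arithmetic assumption, and allowing eigenvalues on the unit circle, an explicit stretched-exponential bound on the number of leaves holds uniformly in the data (Theorem~\ref{thm-real}).

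Section~\ref{sec-prelim} defines the systems and their binary trees. The quasi-polynomial upper bound is proven in Section~\ref{sec-upper} and the matching lower bound in Section~\ref{sec-lower}. Section~\ref{sec-real} treats arbitrary real data. Examples, including the heated rooms, are discussed in Section~\ref{sec-ex}, and Section~\ref{sec-concl} concludes.

\section{Notation and preliminaries}\label{sec-prelim}

Logarithms are to base two, and the horizon satisfies $k\geq2$. The cardinality of a finite set $\cT$ is $|\cT|$, and the closure of a set $\cR$ is $\overline{\cR}$. A polytope is compact and convex. For a row vector $a$ and a convex set $\cK$, the \emph{width} of $\cK$ in $a$ is the length of the interval $a\cK$.

The \emph{sign pattern} of $N$ affine functions at a point of $\RN^n$ is the vector of their signs in $\{-,0,+\}^N$. The largest possible number $f(N,n)$ of sign patterns satisfies $f(N,n)\leq f(N-1,n)+2f(N-1,n-1)$, which gives the standard bound
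\begin{equation}\label{eq-arr}
f(N,n)\leq(2N+1)^n .
\end{equation}

\subsection{Hybrid zonotopes}

\begin{defn}[\cite{bird}]
A hybrid zonotope with $n_g$ continuous factors and $n_b$ binary factors is a set of the form
\[
\left\{G^c\xi^c+G^b\xi^b+c \;\middle|\; \xi^c\in[-1,1]^{n_g},\ \xi^b\in\{-1,1\}^{n_b},\ A^c\xi^c+A^b\xi^b=b\right\}.
\]
\end{defn}

Such a set is a union of at most $2^{n_b}$ polytopes. Conversely, consider linear constraints on binary variables and bounded continuous variables. Any linear image of their solution set is a hybrid zonotope, with one binary factor per binary variable and one continuous factor per continuous variable or inequality.

\subsection{Relay systems and their binary trees}

\begin{defn}
A \emph{relay system} consists of a matrix $A\in\RN^{n\times n}$, a finite set $\cV\subset\RN^n$, guards $(c_i,\theta_i)\in\RN^n\times\RN$ for $i=1,\dots,m$, a polytope $\cR_0$ of initial states, and arbitrary functions $\kappa_t$ with values in $\cV$, called the logic. It evolves as
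\begin{equation}\label{eq-sys}
x_{t+1}=Ax_t+v_t,\qquad v_t=\kappa_t(\sigma_0,\dots,\sigma_t),\qquad
\sigma_{t,i}=\begin{cases}\phantom{-}1,&c_i^Tx_t\leq\theta_i,\\-1,&\text{otherwise.}\end{cases}
\end{equation}
\end{defn}

Hysteresis, timers, quantized feedback, and any finite automaton with a fixed initial state are special cases of the logic. The numbers $\sigma_{t,i}$ are called \emph{readings}. The set of \emph{histories} $(\sigma_0,\dots,\sigma_{k-1})$ produced by initial states in $\cR_0$ is denoted by $\cT_k$. Histories are the nonempty leaves of the binary tree that branches on successive readings. Every history has a continuation, so $|\cT_k|$ is nondecreasing.

For $\tau\in\cT_t$, let $\cX(\tau)$ be the set of states $x_t$ reached with history $\tau$. Since $\tau$ fixes the inputs, $\cX(\tau)$ is a translate of the image under $A^t$ of a subset of $\cR_0$ defined by strict and nonstrict linear inequalities. It is therefore convex, and its closure is a polytope. The reachable set is $\cR_k=\bigcup_{\tau\in\cT_k}\cX(\tau)$. Let $n_b^*(k)$ be the least number of binary factors in a hybrid zonotope equal to $\overline{\cR_k}$, with no limit on the number of continuous factors.

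\begin{lem}\label{lem-nb}
If $\overline{\cR_k}$ has $N$ connected components, then $\log N\leq n_b^*(k)\leq\lceil\log|\cT_k|\rceil$.
\end{lem}
\begin{proof}
A union of $2^{n_b}$ convex sets has at most $2^{n_b}$ components. The upper bound is the usual embedding formulation of a union \cite{vielma}. Assign distinct sign vectors $\xi_\tau$ of length $\lceil\log|\cT_k|\rceil$ to the histories, and take the convex hull of the polytopes $\overline{\cX(\tau)}\times\{\xi_\tau\}$. Sign vectors are extreme points of the cube, so the slice of this hull at $\xi_\tau$ is $\overline{\cX(\tau)}$ and its slice at an unused sign vector is empty.
\end{proof}

\begin{rem}\label{rem-ties}
An MLD model contains only nonstrict inequalities. If it replaces $c_i^Tx>\theta_i$ by $c_i^Tx\geq\theta_i+\varepsilon$ with a tolerance $\varepsilon>0$, then its feasible sequences of readings form a subset of $\cT_k$. If $\varepsilon=0$, the model may also resolve ties against the rule in \eqref{eq-sys}. The resulting additional sequences are not behaviors of the system and are not counted here.
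\end{rem}

Both upper bounds use the following observation. In terms of $x_t$, the reading $\sigma_{t+j,i}$ tests whether
\begin{equation}\label{eq-test}
c_i^TA^jx_t\leq\vartheta,\qquad \vartheta=\theta_i-\sum_{h=0}^{j-1}c_i^TA^hv_{t+j-1-h}.
\end{equation}
The \emph{threshold} $\vartheta$ is determined by the earlier readings, while the normal $c_i^TA^j$ does not depend on them. Let $\Theta_{i,j}$ be the set of values of $\vartheta$ over all input sequences. For $j\leq\ell$, the difference of any two elements of $\Theta_{i,j}$ lies in the symmetric finite set
\begin{equation}\label{eq-delta}
\Delta_{i,\ell}=\left\{\sum_{h=0}^{\ell-1}c_i^TA^h\big(v^{(h)}-\tilde v^{(h)}\big)\;\middle|\;v^{(h)},\tilde v^{(h)}\in\cV\right\}.
\end{equation}

\section{Binary trees of stable relay systems}\label{sec-upper}

This section proves the quasi-polynomial upper bound. The gaps between thresholds are shown to occupy a bounded number of ranges of scale. A contracting set passes each range only once, and away from these ranges it branches polynomially. Counting sign patterns over a block of time steps is a quantitative form of the multiplicity argument of \cite{buzzi97,kr}.

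Lemmas~\ref{lem-arith}--\ref{lem-good} assume that the eigenvalues of $A$ are algebraic and of modulus less than one. They also assume that $A$ is \emph{nondegenerate}, meaning that no quotient of two distinct nonzero eigenvalues is a root of unity. Constants depend only on $A$, $c_1,\dots,c_m$, and $|\cV|$.

\subsection{The scales of the thresholds}

The following theorem of Schmidt \cite{schmidt} is used. Consider a complex linear recurrence sequence of order at most $n$ that is not identically zero. If its characteristic roots are nonzero and no quotient of two distinct roots is a root of unity, then it has at most $\zeta$ zeros, where $\zeta$ depends only on $n$.

Put $g_i=c_i^TA^n$, and let $\chi_i$ be the monic polynomial of least degree $n_i$ with $g_i\chi_i(A)=0$. Its roots are nonzero eigenvalues of $A$. Let $O_i$ have the rows $g_i,g_iA,\dots,g_iA^{n_i-1}$, and let $M_i$ be the companion matrix of $\chi_i$, so that $O_iA=M_iO_i$. Then $g_iA^j=r_{i,j}O_i$, where $r_{i,j}$ is the first row of $M_i^j$. Choose $\gamma\in(0,1)$ and norms in which each $M_i$ has operator norm at most $\gamma$. The seminorm $\|e\|_i=\|O_ie\|$, taken to be zero if $n_i=0$, satisfies
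\begin{equation}\label{eq-contract}
\|Ae\|_i\leq\gamma\|e\|_i .
\end{equation}
Part (a) of the next lemma is a separation of scales in the spirit of Frank and Tardos \cite{ft}.

\begin{lem}\label{lem-arith}
There is a constant $C_0$ such that, for every $\ell\geq1$, the number $H=2^{C_0\ell}$ exceeds $2\ell$ and has the following properties for every guard $i$.
\begin{enumerate}
\item[(a)] The positive elements of $\Delta_{i,\ell}$ are covered by at most $d=n|\cV|$ intervals of the form $[\delta/H,\delta]$.
\item[(b)] For every $e\in\RN^n$, $|g_iA^je|\leq H\|e\|_i$ for all $0\leq j<\ell$, and $|g_iA^je|\geq\|e\|_i/H$ for all but at most $\zeta$ of these $j$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $F$ be the number field generated by the eigenvalues. By the Cayley--Hamilton theorem, $A^h=\sum_{r<n}\alpha_{h,r}A^r$, where the $\alpha_{h,r}$ are entries of the $h$th power of a fixed companion matrix over $F$. Let $\beta\in\RN^d$ list the numbers $c_i^TA^rv$ for $0\leq r<n$ and $v\in\cV$. Every element of $\Delta_{i,\ell}$ equals $a\beta$ for a row vector $a$ whose entries are sums of at most $\ell$ terms $\pm\alpha_{h,r}$ with $h<\ell$.

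Consider the matrix having these vectors $a$ as rows, and the matrix with rows $r_{i,j}$ for $j<\ell$. Both have a bounded number of columns. For a fixed positive integer $Q$, multiplication by $Q^\ell$ turns all their entries into algebraic integers of $F$ whose conjugates have modulus at most $2^{O(\ell)}$. The norm of a nonzero algebraic integer has modulus at least one. Hence every nonzero minor of either matrix has modulus in $[1/G,G]$ for some $G=2^{O(\ell)}$. Choose $C_0$ so that $H$ exceeds $2\ell$ and a sufficiently large constant multiple of $G^2$.

(a) Let $\delta_1$ be the largest positive element of $\Delta_{i,\ell}$, and let $\delta_{r+1}$ be the largest positive element below $\delta_r/H$, for as long as these exist. The intervals $[\delta_r/H,\delta_r]$ cover the positive elements. Write $\delta_r=a_r\beta$. If $a_r$ were in the span of $a_{r+1},a_{r+2},\dots$, then Cramer's rule would express it through at most $d$ of them with coefficients of modulus at most $G^2$. This would give $\delta_r\leq dG^2\delta_{r+1}<\delta_r$. The vectors $a_r$ are therefore linearly independent, and there are at most $d$ of them.

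(b) The first inequality follows from \eqref{eq-contract} and the equivalence of norms. For the second, assume $\|e\|_i>0$, and let $J$ be the set of $j<\ell$ with $|r_{i,j}O_ie|<\|e\|_i/H$. If the rows $r_{i,j}$, $j\in J$, spanned $\RN^{n_i}$, then Cramer's rule would give $\|e\|_i\leq O(G^2)\|e\|_i/H<\|e\|_i$. Thus some $w\neq0$ satisfies $r_{i,j}w=0$ for all $j\in J$. The sequence $j\mapsto r_{i,j}w$ obeys the recurrence given by $\chi_i$, and its first $n_i$ terms are the entries of $w$. Schmidt's theorem gives $|J|\leq\zeta$.
\end{proof}

\subsection{Counting the leaves}

Along a given history, let $D_i(t)$ be the diameter of $\cX(\sigma_0,\dots,\sigma_{t-1})$ in the seminorm $\|\cdot\|_i$. By \eqref{eq-contract}, $D_i(t+1)\leq\gamma D_i(t)$. A block of times $[t,t+\ell)$ is \emph{good} for this history if every guard $i$ satisfies either $D_i(t)=0$ or
\begin{equation}\label{eq-good}
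D_i(t+\ell)>0\quad\text{and}\quad\Delta_{i,\ell}\cap\big[D_i(t+\ell)/H^2,\;HD_i(t)\big]=\emptyset,
\end{equation}
where $H=2^{C_0\ell}$. Otherwise the block is \emph{bad}. This depends only on the readings before time $t+\ell$.

\begin{lem}\label{lem-bad}
There is a constant $B$ such that, for every history and every $\ell$, any family of disjoint blocks of length $\ell$ contains at most $B$ bad blocks.
\end{lem}
\begin{proof}
Fix $i$. At most one block has $D_i(t)>0=D_i(t+\ell)$. Any other block that is bad because of guard $i$ satisfies $D_i(t+\ell)\leq\delta H^2$ and $D_i(t)\geq\delta/H^2$ for one of the intervals $[\delta/H,\delta]$ of Lemma~\ref{lem-arith}(a). Suppose that two blocks do so for the same $\delta$, the first ending at $t'$ and the second starting at $t''\geq t'$. Then $\delta/H^2\leq\gamma^{t''-t'}\delta H^2$, so $t''-t'\leq4C_0\ell/\log(1/\gamma)$. Any integer $B\geq m+md\,(2+4C_0/\log(1/\gamma))$ therefore suffices.
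\end{proof}

\begin{lem}\label{lem-good}
A history $\tau\in\cT_t$ has at most $2^{mn}(2\ell+1)^{m(n+\zeta)}$ continuations of length $\ell$ for which $[t,t+\ell)$ is good.
\end{lem}
\begin{proof}
For each guard $i$ and $0\leq j<\ell-n$, the reading $\sigma_{t+n+j,i}$ compares $g_iA^jx_t$ with a threshold in $\Theta_{i,n+j}$. The interval $I_{i,j}=g_iA^j\cX(\tau)$ has length at most $HD_i(t)$. Whenever $\Theta_{i,n+j}$ meets $I_{i,j}$, fix a point $\vartheta_{i,j}$ of the intersection. These choices depend only on $\tau$ and $\ell$.

Consider a continuation for which the block is good, and let $\cY\subseteq\cX(\tau)$ be the convex set of states $x_t$ that produce it. Fix $i$ with $D_i(t)>0$, and put $\eta=D_i(t+\ell)/H^2>0$. By \eqref{eq-good},
\begin{equation}\label{eq-cluster}
|\vartheta-\vartheta_{i,j}|<\eta\qquad\text{for all }\vartheta\in\Theta_{i,n+j}\cap I_{i,j}.
\end{equation}
By \eqref{eq-contract}, the diameter of $\cY$ exceeds $D_i(t+\ell)$, so there are $y,y'\in\cY$ with $\|y-y'\|_i\geq H^2\eta$. By Lemma~\ref{lem-arith}(b), $|g_iA^j(y-y')|\geq H\eta$ for all but at most $\zeta$ \emph{exceptional} indices $j$. For a nonexceptional $j$, the inequality $|g_iA^jx-\vartheta_{i,j}|<\eta$ holds on at most a fraction $2/H$ of the segment $[y,y']$. Since $H>2\ell$, some point $x^{(i)}$ of the segment satisfies
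\begin{equation}\label{eq-far}
|g_iA^jx^{(i)}-\vartheta_{i,j}|\geq\eta
\end{equation}
for every nonexceptional $j$ for which $\vartheta_{i,j}$ is defined. As $x^{(i)}\in\cY$, this point produces the given continuation.

Record all readings in the first $\min(n,\ell)$ steps of the block. For each $i$ with $D_i(t)>0$, record also the exceptional indices with their readings, and the sign pattern of the functions $g_iA^jx-\vartheta_{i,j}$ at $x^{(i)}$. By \eqref{eq-arr}, the number of possible records is at most the stated bound.

The record determines the remaining readings in time order. Indeed, once the earlier readings are known, so is the threshold $\vartheta$ of $\sigma_{t+n+j,i}$. If $D_i(t)=0$ or $\vartheta\notin I_{i,j}$, the comparison has the same outcome on all of $\cX(\tau)$. Otherwise \eqref{eq-cluster} and \eqref{eq-far} show that $g_iA^jx^{(i)}-\vartheta$ has the recorded sign.
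\end{proof}

\begin{thm}\label{thm-upper}
Consider a relay system in which the eigenvalues of $A$ are algebraic numbers of modulus less than one. There is a constant $C$, depending only on $A$, $c_1,\dots,c_m$, and $|\cV|$, such that
\[
|\cT_k|\leq k^{C\log k}\qquad\text{and}\qquad n_b^*(k)\leq C\log^2k .
\]
\end{thm}
\begin{proof}
Suppose first that $A$ is nondegenerate. By monotonicity, it suffices to bound $|\cT_k|$ for $k=2^r$. Given a history, start with the block $[0,k)$ and repeatedly halve every bad block of length greater than one. By Lemma~\ref{lem-bad}, at most $B$ blocks of each length are halved. The result is a partition into at most $Br+1$ blocks, each of which is good or has length one. Recording for each block encountered whether it is halved takes at most $2Br+1$ bits, so at most $2^{2Br+1}$ partitions occur. For a fixed partition, apply Lemma~\ref{lem-good} from left to right, noting that a block of length one has at most $2^m$ continuations. This gives
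\[
|\cT_k|\leq2^{2Br+1}\Big(2^{mn}(2k+1)^{m(n+\zeta)}\Big)^{Br+1}=2^{O(\log^2k)} .
\]

In general, choose $p\geq1$ divisible by the order of every root of unity that is a quotient of nonzero eigenvalues. Then $A^p$ is nondegenerate. The states $x_{pt}$ obey a relay system with matrix $A^p$, at most $|\cV|^p$ input values, and the guards $c_i^TA^jx\leq\vartheta$ for $0\leq j<p$ and $\vartheta\in\Theta_{i,j}$. By \eqref{eq-test}, its readings successively determine the original readings and inputs over each group of $p$ steps. It therefore has at least $|\cT_{pk}|$ histories of length $k$, and the first case applies. The bound on $n_b^*(k)$ follows from Lemma~\ref{lem-nb}.
\end{proof}

\subsection{Consequences for MLD models}

The tolerance of Remark~\ref{rem-ties} eventually stops all branching, and Theorem~\ref{thm-upper} bounds the branching that occurs before then.

\begin{cor}
Fix a relay system as in Theorem~\ref{thm-upper}, and let $0<\varepsilon<1/4$. At every horizon, the trajectories that avoid all gaps $\theta_i<c_i^Tx<\theta_i+\varepsilon$ have at most $2^{O((\log\log(1/\varepsilon))^2)}$ histories.
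\end{cor}
\begin{proof}
From some time $t_\varepsilon=O(\log(1/\varepsilon))$ on, each $\cX(\tau)$ has width less than $\varepsilon$ in each $c_i^T$ and cannot meet both sides of a gap. Each history of length $t_\varepsilon$ thus has at most one surviving continuation of any given length, so the count never exceeds $|\cT_{t_\varepsilon}|$.
\end{proof}

The construction in Lemma~\ref{lem-nb} lists every leaf and may use a quasi-polynomial number of continuous factors. For rational data this can be avoided.

\begin{prop}\label{prop-poly}
Fix a relay system with rational $A$, $\cV$, guards, and $\cR_0$, whose logic is a finite automaton. If $A$ is Schur stable, then a hybrid zonotope equal to $\overline{\cR_k}$, with $O(\log^2k)$ binary factors and $k^{O(1)}$ continuous factors and constraints, can be computed in time $k^{O(1)}$.
\end{prop}
\begin{proof}
Let $Q\geq2$ be a common denominator of the data, so that $\Theta_{i,j}\subset Q^{-\ell}\mathbb{Z}$ for $j<\ell$. For $\tau\in\cT_t$, the length of $c_i^TA^j\cX(\tau)$ decays exponentially in $t$, uniformly in $j$ and $\tau$. Hence there are $t_0\geq1$ and $\alpha>0$ such that, for $t\geq t_0$ and $j<\ell=\lceil\alpha t\rceil$, this interval contains at most one element of $\Theta_{i,j}$. A continuation of length $\ell$ is then determined by a sign pattern of at most $m\ell$ affine functions, so there are at most $(2m\ell+1)^n$ continuations. They can be listed one step at a time by linear programming, and no intermediate list is longer than the final one.

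After the first $t_0$ steps, $O(\log k)$ such blocks reach the horizon. A history is therefore specified by $O(\log k)$ list positions of $O(\log k)$ bits each, and is decoded in polynomial time. Interpret an invalid position as the first one. This yields a Boolean circuit, constructible in polynomial time, with $O(\log^2k)$ inputs and with range exactly $\cT_k$. Let it also output indicator bits for the value of each $v_t$.

As in \cite{valiant}, the gates require only continuous variables: a negation is affine, and $z=a\wedge b$ is enforced by $0\leq z\leq a$, $z\leq b$, and $z\geq a+b-1$. Only the circuit inputs are declared binary. Add the constraint $x_0\in\cR_0$, the dynamics, and big-$M$ constraints that impose $c_i^Tx_t\leq\theta_i$ or $c_i^Tx_t\geq\theta_i$ according to the output readings. Every output $\tau$ is a true history, and relaxing the strict inequalities of a feasible linear system gives the closure of its solution set. The feasible values of $x_k$ for this output thus form exactly $\overline{\cX(\tau)}$.
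\end{proof}

\section{A relay system with intermediate growth}\label{sec-lower}

This section shows that the order of growth in Theorem~\ref{thm-upper} is attained with one bit of memory. The continuous state is $x=(y_0,y_1,z,w)$, with coordinate vectors $e_0,e_1,e_z,e_w$, and the binary state $q\in\{0,1\}$ starts at $1$. Let
\[
A=\operatorname{diag}\big(\tfrac12,\tfrac12,\tfrac18,\tfrac12\big),\qquad\cR_0=[0,1]^4,\qquad
p_i=e_{i\bmod2}+e_z,\qquad\omega=\sum_{i\geq1}A^{2^i}p_i ,
\]
and define
\begin{equation}\label{eq-example}
(x_+,q_+)=\begin{cases}
(Ax,\;q),&z>2y_q\quad\text{(wait)},\\
(Ax+Ap_q,\;1-q),&z\leq2y_q,\ z\leq\frac1{16}\quad\text{(pulse)},\\
(Ax-\omega+e_w,\;1-q),&z\leq2y_q,\ z>\frac1{16}\quad\text{(erase)}.
\end{cases}
\end{equation}
This is a relay system with three guards and four input values, and Theorem~\ref{thm-upper} applies to it.

The mechanism is as follows. A unit pulse in $z$, applied $2D$ steps after a unit pulse in $y_q$, decays to the same level $D$ steps later. The system can therefore produce a burst of pulses at halving intervals. When the interval reaches one, the vector $\omega$ erases the whole burst exactly. This uncovers a much smaller remainder of the initial state, which starts a longer burst. The coordinate $w$ records when the bursts end. Orbits that return ever closer to a discontinuity also appear in the ghost-orbit examples of \cite{cgmu}. What matters here is that the return times can be chosen independently of each other.

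\begin{thm}\label{thm-lower}
For the system \eqref{eq-example}, $\overline{\cR_k}$ has at least $2^{\frac18\log^2k-O(\log k)}$ connected components. Consequently $|\cT_k|=k^{\Theta(\log k)}$ and $n_b^*(k)=\Theta(\log^2k)$.
\end{thm}
\begin{proof}
\emph{A single burst.} For integers $s$, define
\[
\phi(s)=\sum_{h\geq1:\;-2^h<s}A^{s+2^h}p_h\quad\text{if }s<0,\qquad\phi(s)=0\quad\text{if }s\geq0 .
\]
Then $\phi(s+1)-A\phi(s)$ equals $Ap_i$ if $s=-2^i$ with $i\geq1$, equals $-\omega$ if $s=-1$, and is zero otherwise.

\emph{A sequence of bursts.} Put $N_j=2^{4j+1}$ for $j\geq1$. Let $t_0=0$, and choose any integers $t_1,t_2,\dots$ with
\begin{equation}\label{eq-choices}
N_j\leq t_j-t_{j-1}<\tfrac54N_j .
\end{equation}
Then $N_j\leq t_j\leq\frac43N_j$. Call $t_j-2^h$, $h\geq0$, the \emph{dates} of burst $j$. They satisfy
\begin{equation}\label{eq-dates}
t_j-2^h\geq t_{j-1}\ \text{ if }2^h\leq N_j,\qquad t_j-2^h\leq-\tfrac23N_j\ \text{ if }2^h>N_j .
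\end{equation}
Define $\hat x_t=\sum_{j\geq1}\phi(t-t_j)$ for $t\geq0$. By \eqref{eq-dates}, the series converges, and each coordinate of $\hat x_0$ lies between $0$ and $\sum_j2\cdot2^{-2N_j/3}<1$. Thus $\hat x_0\in\cR_0$.

For $t_{j-1}\leq t<t_j$, put $s=t-t_j$ and let $i$ be the integer with $-2^{i+1}<s\leq-2^i$, so that $0\leq i\leq4j+1$. It is claimed that the trajectory starting at $\hat x_0$ agrees with $\hat x_t$ in its first three coordinates and has $q=i\bmod2$ at time $t$.

\emph{The guards.} Let $q=i\bmod2$. The coordinates $y_q$ and $z$ of $\hat x_t$ are sums of terms $2^{-(t-a)}$ and $8^{-(t-a)}$, respectively, over certain dates $a<t$ of the bursts $j'\geq j$. The latest such date of burst $j$ is $t_j-2^{i+2}$ for $y_q$ and $t_j-2^{i+1}$ for $z$. Both are at least $-3N_j$, and they give the leading terms
\[
Y=2^{-(s+2^{i+2})},\qquad Z=8^{-(s+2^{i+1})},\qquad Z/Y=4^{-(s+2^i)} .
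\]
The contributing dates of burst $j$ are at least two apart, so its other terms add at most a fraction $\sum_{r\geq1}4^{-r}=\frac13$ of the leading term. By \eqref{eq-dates}, the contributing dates of a burst $j'>j$ precede the leading date by at least $\frac23N_{j'}-3N_j>\frac13N_{j'}$. All later bursts therefore add a fraction at most $\sum_{j'\geq2}2\cdot2^{-N_{j'}/3}<\frac16$. Hence
\[
Y\leq y_q<\tfrac32Y,\qquad Z\leq z<\tfrac32Z .
\]
If $s<-2^i$, then $z\geq4Y>2y_q$ and the system waits. If $s=-2^i$, then $Z=Y=8^{-2^i}$ and $z<2y_q$. In that case, for $i\geq1$ one has $z<\frac3{128}<\frac1{16}$ and the system pulses with $Ap_q=Ap_i$, while for $i=0$ one has $z\geq\frac18$ and the system erases.

In the first three coordinates these inputs are exactly the increments $\phi(s+1)-A\phi(s)$. No other burst has a date in $[t_{j-1},t_j)$, so the next state agrees with $\hat x_{t+1}$. The state $q$ changes exactly when $i$ decreases by one or the burst ends. At the end of a burst it changes from $0$ to $1$, and every burst starts with the odd index $i=4j+1$. The claim follows by induction on $t$. In particular, the trajectory erases exactly at the times $t_j-1$.

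\emph{Counting.} Any trajectory from $\cR_0$ satisfies $w_k\in2^{1-k}[E,E+\frac12]$, where $E$ is the sum of $2^t$ over its erasure times $t<k$. Different sets of erasure times give disjoint closed intervals. Thus $\overline{\cR_k}$ has at least as many components as there are sets of erasure times. For large $k$, let $J$ be the largest integer with $\frac43N_J\leq k$, so that $J=\frac14\log k-O(1)$. By \eqref{eq-choices}, the first $J$ erasure times can be chosen in
\[
\prod_{j=1}^JN_j/4=2^{2J^2+J}
\]
ways, which proves the first statement. The second follows from Lemma~\ref{lem-nb} and Theorem~\ref{thm-upper}.
\end{proof}

The comparisons used by these trajectories are all strict, so the lower bound does not depend on how ties are resolved. Since it counts components, it also applies to every exact method that stores the reachable set as a list of convex sets.

\section{Relay systems with arbitrary real data}\label{sec-real}

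Exact discretization generally produces transcendental eigenvalues, and an unknown constant parameter produces the eigenvalue one. This section gives a bound that covers both situations. It uses a substitute for each part of Lemma~\ref{lem-arith}.

\subsection{Scales and chains}

The first lemma is a variant of a lemma of Goemans on geometrically decreasing subset sums, reported in \cite{radzik}.

\begin{lem}\label{lem-scales}
Let $d=\ell|\cV|$ and $\Lambda=4d$. For any real data, the positive elements of $\Delta_{i,\ell}$ are covered by fewer than $2d$ intervals of the form $(\delta/\Lambda,\delta]$.
\end{lem}
\begin{proof}
By \eqref{eq-delta}, each element is a combination of the $d$ numbers $c_i^TA^hv$, $h<\ell$, $v\in\cV$, with coefficients in $\{0,\pm1\}$. If the greedy cover from above uses at least $2d$ intervals, then there are positive elements $\delta_1,\dots,\delta_{2d}$ with $\delta_{r+1}\leq\delta_r/\Lambda$. The $\Lambda^{2d}$ sums $\sum_ru_r\delta_r$ with $u_r\in\{0,\dots,\Lambda-1\}$ are then distinct. Each is an integer combination of the $d$ numbers with coefficients of modulus at most $2d(\Lambda-1)$. There are fewer than $(4d\Lambda)^d=\Lambda^{2d}$ such combinations, a contradiction.
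\end{proof}

Put $L=(2k)^{n^2}$. Times $0\leq s_1<\dots<s_r<k$ form a \emph{chain} for guard $i$ if no $c_i^TA^{s_j}$ is a linear combination of its predecessors with coefficients whose absolute values sum to at most $L$. Chains play the role of the independent sequences that define the eluder dimension of Russo and Van Roy \cite{russo}.

\begin{lem}\label{lem-chain}
If $A$ has spectral radius at most one, then every chain has at most $4k^{1-2^{1-n}}$ elements. If its eigenvalues are also real, then every chain has at most $2n$ elements.
\end{lem}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues with multiplicity. For positive integers $h_1,\dots,h_n$, the characteristic polynomial divides $\prod_j(X^{h_j}-\lambda_j^{h_j})$, so
\[
\prod_{j=1}^n\big(A^{h_j}-\lambda_j^{h_j}I\big)=0 .
\]
Expanding and taking real parts expresses $A^{h_1+\dots+h_n}$ through the powers whose exponents are proper subsums, with coefficients of total modulus less than $2^n\leq L$. A chain therefore contains no cube $s+\{0,h_1\}+\dots+\{0,h_n\}$.

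The first bound now follows from the proof of Szemer\'edi's cube lemma \cite{szemeredi}. If $S\subset[0,k)$ is a set of at least two integers, then for some $h\geq1$ the set $S'=S\cap(S-h)$ satisfies $|S'|\geq\binom{|S|}{2}/k$, and hence $|S'|/(4k)\geq(|S|/(4k))^2$. Starting from $|S|\geq4k^{1-2^{1-n}}$, at least four elements remain after $n-1$ such steps. One more step produces a cube.

Suppose next that the eigenvalues are real. Among $2n+1$ times there are $n+1$ of equal parity, say $\epsilon+2u_1<\dots<\epsilon+2u_{n+1}$ with $\epsilon\in\{0,1\}$. Let $1\geq\mu_1\geq\dots\geq\mu_n\geq0$ be the eigenvalues of $A^2$. Since $nk^{n^2}\leq L$, it suffices to find coefficients $|\alpha_j|\leq k^{n^2}$ such that $\prod_r(X-\mu_r)$ divides $X^{u_{n+1}}-\sum_{j\leq n}\alpha_jX^{u_j}$.

By compactness, it is enough to treat distinct positive $\mu_r$. Cramer's rule then gives $|\alpha_j|$ as a quotient of generalized Vandermonde determinants, that is, as a quotient $S_\nu(\mu)/S_\pi(\mu)$ of Schur polynomials \cite[Ch.~I]{macdonald}. The numerator is obtained by replacing the exponent $u_j$ with the larger exponent $u_{n+1}$, so $\nu_r\geq\pi_r$ for all $r$. A Schur polynomial is a sum of monomials, one for each semistandard tableau, and by the Weyl dimension formula there are at most $k^{n^2}$ tableaux here. Entries in row $r$ of a tableau are at least $r$, so the largest monomial of $S_\nu(\mu)$ is $\prod_r\mu_r^{\nu_r}$. Thus
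\[
S_\nu(\mu)\leq k^{n^2}\prod_r\mu_r^{\nu_r}\leq k^{n^2}\prod_r\mu_r^{\pi_r}\leq k^{n^2}S_\pi(\mu).\qedhere
\]
\end{proof}

\subsection{A uniform bound}

\begin{thm}\label{thm-real}
There is a constant $C$, depending only on $n$, $m$, and $|\cV|$, such that every relay system whose matrix $A$ has spectral radius at most one satisfies
\[
n_b^*(k)\leq\lceil\log|\cT_k|\rceil\leq C\,k^{1-2^{-n}}\log k .
\]
If the eigenvalues of $A$ are also real, then the right-hand side may be replaced by $C\sqrt{k}\log k$.
\end{thm}
\begin{proof}
Let $R$ be the applicable bound of Lemma~\ref{lem-chain}, and put $\ell=\lceil\sqrt{k/R}\rceil$. Take $d$ and $\Lambda$ from Lemma~\ref{lem-scales}, and put $W=L\Lambda$. The history of an unknown $x_0\in\cR_0$ will be identified in rounds, each of which asks for one sign pattern at $x_0$. Let $\cK$ be the convex set of initial states consistent with the answers so far. Let $t$ be the first time at which some reading is not constant on $\cK$. The procedure stops if there is no such $t<k$.

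For each $i$ and $t\leq s<\min(t+\ell,k)$, the reading $\sigma_{s,i}$ compares $c_i^TA^sx_0$ with a threshold in a known translate of $\Theta_{i,s-t}$. Let $J_{s,i}$ be the convex hull of the elements of this translate that lie in $c_i^TA^s\cK$. For every nonempty $J_{s,i}$, the round compares $c_i^TA^sx_0$ with $W+1$ equally spaced points of $J_{s,i}$, including its endpoints. By \eqref{eq-arr}, there are $k^{O(1)}$ possible answers. Let $\cK'$ be the updated set.

Either the procedure stops, or $t$ advances by at least $\ell$, or the first nonconstant reading on $\cK'$ is some $\sigma_{s,i}$ with $s<t+\ell$. Call the last case a \emph{stall}. In a stall the threshold $\vartheta$ of $\sigma_{s,i}$ is constant on $\cK'$. The interval $c_i^TA^s\cK'$ contains $\vartheta$ and is not a single point, and $\vartheta\in J_{s,i}$. This interval must therefore lie between two consecutive comparison points. The length $\delta$ of $J_{s,i}$ is thus a positive element of $\Delta_{i,\ell}$, and
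\begin{equation}\label{eq-stall}
\text{the width in $c_i^TA^s$ is at least $\delta$ for $\cK$ and at most $\delta/W$ for $\cK'$.}
\end{equation}

Consider the stalls with a given guard $i$ and with $\delta$ in a given interval $(\delta^*/\Lambda,\delta^*]$ of Lemma~\ref{lem-scales}. Their times $s$ are nondecreasing. Suppose that the normal of one of them is a combination of the normals of earlier ones, with coefficients of total modulus at most $L$. By \eqref{eq-stall} for the earlier stalls, the width of $\cK$ in this normal is already at most $L\delta^*/W=\delta^*/\Lambda<\delta$ before the round. This contradicts \eqref{eq-stall}. The times are therefore distinct and form a chain, so there are at most $R$ such stalls.

The total number of rounds is at most $\lceil k/\ell\rceil+2mdR=O(\sqrt{kR})$. The answers determine the history, so $\log|\cT_k|=O(\sqrt{kR}\log k)$. The two values of $R$ and Lemma~\ref{lem-nb} give the two statements.
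\end{proof}

\section{Examples}\label{sec-ex}

This section applies the bounds to the benchmark of \cite{bird} and examines their assumptions. The bounds are asymptotic, and no numerical advantage at short horizons is claimed.

\subsection{Heated rooms at constant outside temperature}

The room temperatures in \cite[Section~6.2]{bird} obey $\dot x=-Mx+ch+bu$. Here $M$ is symmetric and positive definite, $h$ lists the heater states, and $u$ is the outside temperature. Each of the $p$ heaters has a thermostat with two guards and one bit of memory. The zero-order hold gives the state matrix $e^{-T_sM}$, whose eigenvalues lie in $(0,1)$.

Suppose that $u\in[0,0.1]$ is unknown but constant. Appending it to the state adds the eigenvalue one and yields a relay system with $2^p$ input values. Theorem~\ref{thm-real} gives $n_b^*(k)=O(\sqrt{k}\log k)$, with a constant that depends only on the numbers of rooms and heaters. In comparison, the recursion of \cite{bird} uses $3pk$ binary factors before redundancy removal. If $u$ is a known constant and $e^{-T_sM}$ is replaced by a stable rational approximation, as in a floating-point model, then Theorem~\ref{thm-upper} gives $n_b^*(k)=O(\log^2k)$.

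The computations reported in \cite{bird} let $u$ change at every step and are not covered by these theorems. Such disturbances can produce an exponential tree. For $x_+=x/2+u$ with $x_0,u\in[-1,1]$ and the guard $x\leq0$, all $2^k$ histories occur. Exponential trees also occur with an unstable matrix, as for $x_+=2x\bmod1$, and with contracting but mode-dependent matrices \cite[Example~1]{kr}.

\subsection{Measuring an unknown constant}

The bound of Theorem~\ref{thm-real} for real eigenvalues is sharp up to its logarithmic factor when the logic has unbounded memory. Consider the successive-approximation converter
\[
u_+=u,\qquad y_+=\tfrac12y+v,\qquad v\in\{0,\tfrac12\},\qquad u\in[0,1],\quad y_0=0,
\]
with the guard $y\leq u$. In $h$ steps the logic can place $y$ within $2^{-h}$ of any target in $[0,1]$, by entering the binary digits of the target in reverse order.

Suppose that the first $j$ decisions confine $u$ to an interval of length at least $4^{-j}$. The logic ignores the guard while it spends $2j+2$ steps placing $y$ within $4^{-j-1}$ of the midpoint, and then takes the reading as its next decision. Both outcomes leave an interval of length at least $4^{-j-1}$. All $2^J$ sequences of $J$ decisions thus occur by time $J(J+1)$, and $\log|\cT_k|\geq\sqrt{k}-2$.

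\section{Conclusions}\label{sec-concl}

The binary tree of a disturbance-free relay system is never exponential when the state matrix has spectral radius at most one. For stable matrices with algebraic eigenvalues, the worst case is $k^{\Theta(\log k)}$ convex pieces and $\Theta(\log^2k)$ binary factors, and one bit of controller memory suffices to reach it. Two questions are not settled here. The first is whether Theorem~\ref{thm-upper} extends to all stable real matrices. The second is whether superpolynomial growth can occur for stable systems with finite-state logic and entirely rational data, since the example \eqref{eq-example} uses one irrational input vector.

\end{document}
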